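# Communication and Expected Rank in Categorized Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a basic categorized domain, each of $n$ agents must receive one of the $n$ items in each of $p$ categories. Mackin and Xia proposed *categorial sequential allocation mechanisms (CSAMs)* to allocate such items with little communication. We ask how much better any protocol can do when the agents' rankings of the $n^p$ bundles are private, independent, and uniformly random.

For fixed $n\ge 3$, we prove that every $C$-bit protocol has expected egalitarian and utilitarian rank $\Omega\big(n^p(\log C/C)^{n-1}\big)$, and that this is tight for $2\le C\le 2^{p/n^2}$. We then construct a CSAM that attains the bound in a perfect Bayesian equilibrium. Thus, for fixed $n\ge3$, no protocol with $O(p)$ bits improves on the best CSAM by more than a constant factor, even if it ignores incentives. In contrast, when $2\le p\le n^{1-\delta}$ and $n$ is large, every CSAM whose agents treat item names symmetrically is beaten by a factor $n^{\Omega(p)}$ at the same communication cost.

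## 1. Introduction

Three research groups share a laboratory and must divide the three shifts of each week among themselves, for many weeks. Each group cares about its schedule as a whole, and only the group knows which schedules it likes. There are far too many schedules to report a ranking of them, so the groups take turns picking shifts. Could a cleverer conversation of the same length give everyone a much better schedule?

This is a *basic categorized domain allocation problem (basic CDAP)* in the sense of Mackin and Xia [10], with one category per week. Taking turns in a fixed order of (agent, category) pairs is what they call a CSAM. They motivate CSAMs by their low communication cost and evaluate them by the ranks of the allocated bundles. Their work leaves three questions.

- *What can be achieved with few bits?* They compare CSAMs with one another, but not with other protocols of the same cost.
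- *Which CSAM is best on average?* They compare the expected ranks of serial dictatorships and balanced CSAMs by simulation, for two categories.
- *Is their worst-case bound for strategic agents tight?* They prove that it is for two agents.

**Our Contributions.** For the first two questions, we assume that rankings are private, independent, and uniformly random. This is the distribution with dispersion $\varphi=1$ in the simulations of [10].

Our main result concerns arbitrary interactive randomized protocols. For fixed $n\ge3$ and $2\le C\le 2^{p/n^2}$, the best expected egalitarian or utilitarian rank achievable with $C$ bits is
$$\Theta\Big(n^p\Big(\frac{\log C}{C}\Big)^{n-1}\Big),$$
and the lower bound holds for all $C\ge 2$ (Theorem 1).

For fixed $n$, a CSAM uses $O(p)$ bits. We construct one with an equilibrium in which every agent has expected rank $O(n^p(\log p/p)^{n-1})$ (Theorem 2). For $n\ge3$ this matches the lower bound, including the logarithms. The choice of CSAM matters. If agents use *neutral* strategies, which treat item names symmetrically, then serial dictatorships and balanced CSAMs leave some agent with expected rank $\Omega(n^p)$ (Proposition 2).

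When $n$ also grows, the comparison changes around $p=n$. Let the *gain* be the factor by which the expected egalitarian rank falls below $n^p+1$, and fix $\delta>0$. For large $p\ge n^{1+\delta}$, the best CSAM and the best protocol of the same cost both have gain $p^{\Theta(n)}$. For large $n$ and $2\le p\le n^{1-\delta}$, CSAMs with neutral strategies have gain at most $(O(\log n))^p$, whereas gain $n^{\Omega(p)}$ is possible at the same cost (Theorem 3).

The third question has a short positive answer for every number of agents (Proposition 3).

**Related Work and Discussions.** We know of no earlier tight trade-off between communication and expected rank for CDAPs with three or more agents. Later work on multi-type allocation studies axiomatic properties under structured preferences [13, 14]. Expected welfare of picking sequences has been analyzed for additive scores of single items [2, 8], where an agent's entire preference has a short description. Communication lower bounds are known for efficient [11] and fair [12] allocation, but they concern worst-case valuations.

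For two agents, our problem is essentially that of finding a common element of two independent random sets. Lower bounds for such problems go back to Babai, Frankl, and Simon [1], and search and multiparty versions are treated in [7, 15]. We claim no novelty for the two-agent lower bound. With more agents the problem differs from set intersection, because the agents need complementary bundles, and $n-1$ short lists can combine into many allocations.

The closest proof that we know is by Göös, Gur, Jain, and Li [5]. They show that few solutions to a search problem ever become "dangerous", and that each is unlikely to be valid at that moment. Lemma 2 follows this plan, with posterior probabilities in place of their decomposition of rectangles. It gives the exponent $n-1$. To obtain the logarithmic factors, we add a second level of exposure and a counting inequality (Lemma 3). The inequality is an asymmetric relative of one by Kane and Tao [9], and we reduce it to one dimension as they do.

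Our upper bounds combine two known ideas. One is shortlisting, in which one agent proposes options and another selects [3]. The other is the interrupting agent that Mackin and Xia use to improve worst-case egalitarian rank.

## 2. Protocols and Expected Rank

There are $n\ge2$ agents and $p\ge2$ categories $D_1,\dots,D_p$, each a copy of $\{1,\dots,n\}$. A *bundle* is an element of $\mathfrak D=D_1\times\cdots\times D_p$, and $N=n^p$. An *allocation* $A$ gives each agent $j$ a bundle $A(j)$ so that every item is used exactly once. In particular, any $n-1$ of its bundles determine the last one.

Agent $j$ has a linear order $R_j$ over $\mathfrak D$, in which her favorite bundle has rank $1$. Except in Section 6, these orders are independent and uniformly random, and each agent knows only her own. We write $\log$ for $\log_2$.

**Definition 1.** In a *$C$-bit protocol*, the agents broadcast $C$ bits, one at a time. The *transcript* consists of public coins and the bits sent so far, and it determines who speaks next. The speaker's bit may depend on the transcript, her ranking, and her private coins. The final transcript determines the allocation $A$.

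Shorter protocols can be padded to length $C$. We impose no incentive or computational constraints on protocols.

**Definition 2.** The *expected egalitarian rank* and *expected utilitarian rank* of a protocol are
$$\mathrm{Eg}=\mathbb E\max_j \mathrm{Rank}(R_j,A(j)),\qquad \mathrm{Ut}=\mathbb E\sum_j \mathrm{Rank}(R_j,A(j)).$$
Its *gain* is $(N+1)/\mathrm{Eg}$.

Clearly $\mathrm{Eg}\le\mathrm{Ut}\le n\,\mathrm{Eg}$.

A *CSAM* is specified in advance by an order of all pairs $(j,i)$. In round $(j,i)$, agent $j$ publicly picks an available item from $D_i$. Once strategies are fixed, a CSAM is a protocol with
$$C_0=np\lceil\log n\rceil$$
bits. We count each broadcast bit once.

It is convenient to generate the rankings from *costs*. Let the $U_j(x)$, for $j\le n$ and $x\in\mathfrak D$, be independent and uniform on $[0,1]$, and let $R_j$ sort the bundles by increasing cost. Given the rankings, $U_j(x)$ has mean $\mathrm{Rank}(R_j,x)/(N+1)$. The output depends only on rankings and coins, so an agent's expected rank is $N+1$ times her expected cost. By Jensen's inequality,
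$$\max_j\mathbb E\,U_j(A(j))\ \le\ \frac{\mathrm{Eg}}{N+1}\ \le\ \mathbb E\max_jU_j(A(j)).\tag{1}$$

## 3. A Tight Bound for All Protocols

**Theorem 1.** *Fix $n\ge3$. For all $p$ and all $C\ge2$, every $C$-bit protocol satisfies*
$$\mathrm{Eg},\ \mathrm{Ut}=\Omega\big(n^p(\log C/C)^{n-1}\big).$$
*If $C\le2^{p/n^2}$, then a deterministic $C$-bit protocol matches this bound up to a constant factor. All constants depend only on $n$.*

**Proof.** We begin with the lower bound. Let $0<\epsilon<1$. Call a bundle $x$ *good* for $j$ if $U_j(x)\le\epsilon$, and call a run *successful* if every agent receives a good bundle. If success has probability at most $1/2$, then the expected total cost is at least $\epsilon/2$, so
$$\mathrm{Ut}\ge\frac{\epsilon(N+1)}2,\qquad \mathrm{Eg}\ge\frac{\epsilon(N+1)}{2n}.\tag{2}$$

Let $\Pi_t$ be the transcript after $t$ bits, and let
$$q_{j,t}(x)=\Pr[x\text{ is good for }j\mid\Pi_t].$$
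Given the costs and the public coins, the probability of a string of bits is a product of $n$ factors. The $j$-th factor involves only the costs of $j$, and it changes only when $j$ speaks. This gives two standard facts.

- **(F1)** Given $\Pi_t$, the cost vectors $U_1,\dots,U_n$ are independent.
- **(F2)** If agent $j$ does not send bit $t$, then $q_{j,t}=q_{j,t-1}$.

Say that $x$ is *$\lambda$-exposed* for $j$ at time $t$ if $q_{j,s}(x)>\lambda\epsilon$ for some $s\le t$. Exposure is determined by the transcript and is never lost.

We need three lemmas. The first says that a short protocol exposes few bundles.

**Lemma 1.** *Let $\lambda\ge8$, and consider the pairs $(j,x)$ such that $x$ is $\lambda$-exposed for $j$ at the end. Their expected number is at most $C/\epsilon$. The expected number of them for which $x$ is also good for $j$ is at most $2C/\log\lambda$.*

**Proof.** Fix $(j,x)$. Let $\xi$ indicate that $x$ is good for $j$, and let $F$ be the event that $x$ becomes exposed. Let $\tau$ be the time of exposure, or $C$ if there is none, and put $q=q_{j,\tau}(x)$. Since $\tau$ is a stopping time, $q=\Pr[\xi=1\mid\Pi_\tau]$. Hence
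$$\Pr[\xi=1,\ F]=\mathbb E[q\mathbf 1_F]\ge\lambda\epsilon\Pr[F].\tag{3}$$

The binary relative entropy $d(q\|\epsilon)$ is nonnegative. Since $(1-q)\ln(1-q)\ge-q$, it is also at least $q\log\frac q{e\epsilon}$. On $F$ this is at least $\frac q2\log\lambda$, because $\lambda>e^2$. Writing $\mathrm{MI}$ for mutual information, we get
$$\mathrm{MI}(\xi;\Pi_C)\ge\mathrm{MI}(\xi;\Pi_\tau)=\mathbb E\,d(q\|\epsilon)\ge\tfrac12\log\lambda\cdot\Pr[\xi=1,\ F].$$

The indicators $\xi$ of different pairs are independent. So the left-hand sides sum to at most the mutual information between $\Pi_C$ and all the indicators together, which is at most $C$. This proves the second claim, and (3) then gives the first. ∎

For a set $S$ of agents, an *$S$-observer* sees the transcript as it develops and knows the costs of all agents outside $S$. At each time she may *mark* some allocations, based on what she has seen.

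**Lemma 2.** *Suppose that an $S$-observer marks an allocation $B$ at time $t$ only if $\prod_{j\in S}q_{j,t}(B(j))\le\beta$. Then the following event has probability at most $m\beta$: she marks at most $m$ allocations in total, and one of them gives a good bundle to every agent in $S$.*

**Proof.** Order the marks by time, breaking ties in a fixed way. Let $F_{B,t}$ be the event that $B$ is marked at time $t$ and is among the first $\lfloor m\rfloor$ marks. This event is determined by $\Pi_t$ and the costs outside $S$. By (F1), given $F_{B,t}$, the probability that $B$ is good for all of $S$ is at most $\beta$. Finally, $\sum_{B,t}\Pr[F_{B,t}]\le m$. ∎

**Lemma 3.** *For three agents and any sets of bundles $X,Y,Z$, at most $|X|^{2/3}|Y|^{1/2}|Z|^{1/2}$ allocations lie in $X\times Y\times Z$.*

**Proof.** We show that all nonnegative functions $f,g,h$ on $\{1,2,3\}^p$ satisfy
$$\sum_Bf(B(1))\,g(B(2))\,h(B(3))\le\|f\|_{3/2}\|g\|_2\|h\|_2,\tag{4}$$
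where $B$ ranges over allocations and the norms use counting measure. The lemma is the case of indicator functions.

Consider one category first. Scale $f$ so that $f=(u^2,v^2,w^2)$ with $u,v,w\ge0$ and $u^3+v^3+w^3=1$. The left side of (4) is $g^{\mathsf T}Mh$, where
$$M=\begin{pmatrix}0&w^2&v^2\\w^2&0&u^2\\v^2&u^2&0\end{pmatrix}.$$
As $M$ is symmetric and nonnegative, its operator norm is its largest eigenvalue. So it suffices to show that $\mathrm{Id}-M$ is positive semidefinite. Its principal minors of orders one and two are nonnegative, since $u,v,w\le1$. With sums taken cyclically over $u,v,w$, its determinant is $1-\sum u^4-2(uvw)^2$. This is nonnegative because
$$1-\sum u^4=\sum u^3(1-u)\ge\frac13\sum u^3(1-u^3)=\frac23\sum u^3v^3\ge2(uvw)^2,$$
where the last step is the AM–GM inequality.

For more categories, let $f_c,g_c,h_c$ be the restrictions to bundles whose first item is $c$. By induction, the left side of (4) is at most
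$$\sum_\pi\|f_{\pi(1)}\|_{3/2}\|g_{\pi(2)}\|_2\|h_{\pi(3)}\|_2,$$
where $\pi$ ranges over permutations of $\{1,2,3\}$. Applying the one-category case to these three vectors of norms gives (4). ∎

We return to the theorem. Set
$$\Lambda=16C,\qquad K=8\Lambda^{1/6},\qquad h=\frac{12\Lambda}{\log\Lambda},\qquad a=\Lambda^{n-7/3}.$$
Call a bundle *warm* if it is $8$-exposed and *hot* if it is $K$-exposed. For each agent $j$ we follow three sets, which are initially empty and grow with time:

- $W_j$, her warm bundles;
- $G_j$, her good warm bundles;
- $H_j$, her good hot bundles.

A run is *typical* if, at the end, $|W_j|\le\Lambda/\epsilon$, $|G_j|\le\Lambda$, and $|H_j|\le h$ for all $j$. By Lemma 1 and Markov's inequality, applied to the three sums over $j$, a run is atypical with probability at most $3/16$. Conditioning on the final transcript shows that, with probability at most $8\epsilon$, the run is successful although some agent's bundle is not warm.

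It remains to consider typical successful runs in which every $A(j)$ becomes warm. Let $j$ be the agent whose bundle becomes warm last, at time $t$. By (F2), agent $j$ sends bit $t$, and this bit exposes nothing for the other agents. So at time $t-1$ we have $A(j)\notin W_j$ and $A(l)\in G_l$ for all $l\ne j$. We distinguish three cases. In each, we describe an observer who marks $A$. Her rule depends only on the indices of one or two agents, and we sum over these indices at the end.

**Case 1: at time $t-1$, $A(l)$ is hot for every $l\ne j$.** Let a $\{j\}$-observer mark $B$ the first time that $B(j)\notin W_j$ and $B(l)\in H_l$ for all $l\ne j$. She marks $A$. Since $n-1$ bundles determine an allocation, she marks at most $h^{n-1}$ allocations in a typical run. By Lemma 2 with $\beta=8\epsilon$, this case has probability at most $8\epsilon h^{n-1}$ for each $j$.

In the other cases, fix $k\ne j$ such that $A(k)$ is not hot at time $t-1$. At any time, call an allocation $B$ a *candidate* if $B(k)\in W_k$ and $B(l)\in G_l$ for all $l\notin\{j,k\}$. Call a bundle $z$ *popular* if more than $a$ candidates give $z$ to $j$. Both properties persist once they hold. Both can be recognized without the costs of $j$ and $k$, and neither changes when $j$ speaks. Note that $A$ is a candidate at time $t-1$.

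**Case 2: $A(j)$ is not popular at time $t-1$.** Use a $\{k\}$-observer. Whenever a bundle $z$ enters $G_j$ and is not popular at that time, she marks every current candidate $B$ such that $B(j)=z$ and $B(k)$ is not hot. She marks $A$ at time $t$. In a typical run she makes at most $a$ marks for each of at most $\Lambda$ bundles. By Lemma 2 with $\beta=K\epsilon$, this case has probability at most $K\epsilon a\Lambda$ for each $(j,k)$.

**Case 3: $A(j)$ is popular at time $t-1$.** Let a $\{j,k\}$-observer mark $B$ the first time that $B$ is a candidate, $B(j)$ is popular but not warm, and $B(k)$ is not hot. She marks $A$ by time $t-1$.

To count her marks, consider the end of a typical run. Let $Z$ be the set of popular bundles, and let $T$ be the number of candidates $B$ with $B(j)\in Z$. She has made at most $T$ marks, and $T\ge a|Z|$. Choose $n-3$ agents outside $\{j,k\}$. Their bundles in a candidate can be fixed in at most $\Lambda^{n-3}$ ways, and each way leaves three agents with three items per category. Lemma 3 therefore gives
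$$a|Z|\le T\le\Lambda^{n-3}\Lambda^{2/3}\sqrt{|W_k||Z|}=a\sqrt{|W_k||Z|}.$$
Hence $|Z|\le|W_k|$ and $T\le a|W_k|\le a\Lambda/\epsilon$. By Lemma 2 with $\beta=8K\epsilon^2$, this case has probability at most $8K\epsilon a\Lambda$ for each $(j,k)$.

**Combining the cases.** Since $Ka\Lambda=8\Lambda^{n-7/6}$, success has probability at most
$$\frac3{16}+8\epsilon+8n\epsilon h^{n-1}+72n^2\epsilon\Lambda^{n-7/6}=\frac3{16}+O\Big(\epsilon\Big(\frac C{\log C}\Big)^{n-1}\Big).$$
This is at most $1/2$ when $\epsilon$ is a small enough constant times $(\log C/C)^{n-1}$. The lower bound follows from (2).

**A matching protocol.** Suppose $C\le2^{p/n^2}$. Let $r\ge0$ be the largest integer with $n^2r2^r\le C$, and let $L=2^r$. Then $L=\Omega(C/\log C)$ and $r\le p/n^2$. Choose disjoint sets $I_1,\dots,I_{n-1}$ of $nr$ categories each.

Provisionally give agent $j$ item $j$ in every category. An agent $j<n$ can obtain $L^n$ bundles by swapping with agent $n$ in some of the categories of $I_j$. She announces her favorite $L$ of them. Agent $n$ then selects one bundle from each list, so as to leave herself the best possible bundle. This takes $(n-1)(Lnr+r)\le n^2rL\le C$ bits.

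Each agent $j<n$ has expected cost at most $L/(L^n+1)$. Agent $n$ takes the best of $L^{n-1}$ distinct bundles, determined independently of her costs, so her expected cost is $1/(L^{n-1}+1)$. Hence $\mathrm{Ut}\le n(N+1)L^{-(n-1)}$. ∎

The first case alone gives a bound with explicit dependence on $n$.

**Proposition 1.** *For all $n\ge2$ and $C\ge1$, every $C$-bit protocol has gain at most $64n^2(16C)^{n-1}$.*

**Proof.** Use $G_l$ in place of $H_l$ in the rule of Case 1. The observer then marks $A$ whether or not the other bundles are hot. So success has probability at most $3/16+8\epsilon+8n\epsilon\Lambda^{n-1}$. This is below $1/2$ for $\epsilon=1/(32n\Lambda^{n-1})$, and (2) applies. ∎

**Remarks.** The length of the protocol enters the lower bounds only through the mutual information in Lemma 1. They therefore hold for finite protocols of any length whose transcripts reveal at most $C$ bits of information about the rankings. In this sense they also bound the cost of privacy.

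## 4. Rank Efficiency of CSAMs with Many Categories

A *strategy* in a CSAM maps an agent's ranking and the history of picks to a distribution over the available items. It is *neutral* if renaming the items of a category, in both the ranking and the history, renames her pick accordingly. The optimistic and pessimistic agents of [10] use neutral strategies. In statements about equilibria, each agent minimizes her expected rank.

**Definition 3.** Let $b\ge1$ and $(n-1)b\le p$. Partition the categories into sets $I_1,\dots,I_{n-1}$ of size $b$ and a remainder $J$. The *shortlist CSAM* has four phases.

1. For each $j<n$, all agents other than $j$ and $n$ pick from every category in $I_j$.
2. For $j=1,\dots,n-1$ in turn, agent $j$ picks from all categories in $J$.
3. Agent $n$ picks from all categories.
4. Each agent $j<n$ takes the remaining item of every category in $I_j$.

After Phase 2, agent $j<n$ can still end up with any of $2^b$ bundles. She uses her picks in $J$ to make all of them acceptable, so they act as a shortlist. Agent $n$ then chooses among all combinations of the $n-1$ shortlists.

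**Example 1.** Let $n=3$, $p=4$, $I_1=\{1\}$, $I_2=\{2\}$, and $J=\{3,4\}$. The order is
$$(2,1)\rhd(1,2)\rhd(1,3)\rhd(1,4)\rhd(2,3)\rhd(2,4)\rhd(3,1)\rhd(3,2)\rhd(3,3)\rhd(3,4)\rhd(1,1)\rhd(2,2).$$
Agent 1 chooses one of nine pairs of bundles, and agent 2 chooses one of four pairs. Agent 3 chooses one of four bundles, and thereby decides which member of her pair each of the others receives. □

**Theorem 2.** *For all $n,p\ge2$, some CSAM has a perfect Bayesian equilibrium in neutral strategies in which every agent has expected rank at most*
$$(n^p+1)\Big(\frac{4(n-1)\log p}{p}\Big)^{n-1}.$$
*The bound holds in all of its equilibria in neutral strategies. For fixed $n\ge3$, the resulting $\mathrm{Eg}$ and $\mathrm{Ut}$ are optimal up to a constant factor among all protocols with $O(p)$ bits.*

**Proof.** We use two lemmas. The first reduces the game to a separate decision problem for each agent.

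**Lemma 4.** *In any CSAM, suppose that all agents other than $j$ use neutral strategies. Whatever strategy $j$ uses, given her costs and the history, each pick by another agent is uniform over the available items. Moreover, every CSAM has a perfect Bayesian equilibrium in neutral strategies.*

**Proof.** Suppose that $k\ne j$ picks after history $\eta$. Let $\alpha(R)$ be the product of the probabilities with which her strategy, at ranking $R$, makes her earlier picks in $\eta$. Given $\eta$ and $U_j$, the probability that $R_k=R$ is proportional to $\alpha(R)$.

Exchange the names of two items now available to $k$. Neither has been picked, so this fixes $\eta$ and all its prefixes. By neutrality, it preserves $\alpha$ and exchanges the probabilities of picking the two items. Summing over $R$ shows that the two picks are equally likely. By induction along $\eta$, we also have $\sum_R\alpha(R)>0$ at every history, so these beliefs are always defined.

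Now let each agent play optimally against uniformly random picks, by backward induction, breaking ties uniformly at random. These strategies are neutral. By the first part, each is a best response to the others after every history. ∎

**Lemma 5.** *An agent is offered at least $M$ disjoint nonempty sets of at most $L$ bundles each, determined independently of her costs. She takes the set whose worst bundle is best. The cost of that bundle exceeds $u\ge0$ with probability at most $\exp(-Mu^L)$, and its mean is at most $M^{-1/L}$.*

**Proof.** For $u\le1$ the probability is at most $(1-u^L)^M$, and for $u>1$ it is zero. The integral of $\exp(-Mu^L)$ over $u\ge0$ is $\Gamma(1+1/L)M^{-1/L}\le M^{-1/L}$. ∎

If $p\le4(n-1)\log p$, the claimed bound holds for any CSAM. Otherwise, let $L=2^b$ be the largest power of two with
$$L\le\frac p{2(n-1)\log p}.$$
Then $b\ge1$ and $(n-1)b\le(n-1)\log p<p/4$. So the shortlist CSAM is defined, and $|J|\ge p/2$. By Lemma 4, it suffices to give each agent one strategy that meets the bound against uniformly random picks. Her equilibrium strategy does at least as well.

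Let agent $j<n$ pick at random in Phase 1. The history before her turn in Phase 2 is then independent of her costs. At that turn, each category in $J$ has at least two items left, and each category in $I_j$ has exactly two. So she chooses among at least $2^{p/2}$ disjoint sets of $L$ bundles, and her final bundle lies in the set she chooses. By Lemma 5 she can achieve expected cost at most
$$2^{-p/(2L)}\le p^{-(n-1)}\le L^{-(n-1)}.$$

Agent $n$ chooses among $L^{n-1}$ bundles, determined independently of her costs. So she too can achieve expected cost at most $L^{-(n-1)}$. Since $L>p/(4(n-1)\log p)$, the bound follows. Optimality follows from Theorem 1 with $C=O(p)$. ∎

The two families simulated in [10] do not benefit in this way from having many categories. In a serial dictatorship, the last agent's bundle is independent of her ranking, so her expected rank is $(N+1)/2$. In a *balanced CSAM*, $p$ is even, the categories are allocated one at a time, and the order of the agents is reversed after each category.

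**Proposition 2.** *In a balanced CSAM with neutral strategies, the agent who moves first has expected rank at least $(n^p+1)/7$.*

**Proof.** She picks first in odd categories. By Lemma 4, she receives a uniformly random item in even categories. Revealing her costs to her can only help her. At a fixed history with $2r$ categories left, let $V_r$ be the largest expected value of $\frac12-\text{cost}$ that she can obtain, as a function of her costs. Then $V_0$ is uniform on $[-\frac12,\frac12]$, and $V_r$ is the maximum of $n$ independent averages, each of $n$ independent copies of $V_{r-1}$.

Let $\psi_r=\ln\mathbb E\exp(4n^rV_r)$. Bounding a maximum of exponentials by their sum gives $\psi_r\le\ln n+n\psi_{r-1}$. Also $\psi_0=\ln(\frac12\sinh2)<\frac23$. By Jensen's inequality,
$$4\,\mathbb EV_r\le\frac{\psi_r}{n^r}\le\frac23+\frac{\ln n}{n-1}\le\frac23+\ln2.$$
Her expected cost is therefore at least $\frac12-\frac16-\frac{\ln2}4>\frac17$. ∎

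## 5. Rank Efficiency of CSAMs with Many Agents

Fix $\delta>0$, and let $p\ge n^{1+\delta}$ be sufficiently large. Theorem 2 gives a CSAM with gain at least $\frac1n\big(p/(4n\log p)\big)^{n-1}=p^{\Omega(n)}$. By Proposition 1, every $C_0$-bit protocol has gain $p^{O(n)}$. So CSAMs remain optimal up to a constant in the exponent. This fails when the agents far outnumber the categories.

**Theorem 3.** *Let $2\le p\le n$.*

1. *Every CSAM with neutral strategies has gain at most $2(8\lceil\log n\rceil+16)^p$.*
2. *Some deterministic $C_0$-bit protocol has gain at least $w^{\lfloor p/2\rfloor}/(2+\ln n)$, where $w=\lfloor(n/p)^{1/3}\rfloor$.*

*For fixed $\delta>0$, sufficiently large $n$, and $p\le n^{1-\delta}$, the second gain exceeds the first by a factor $n^{\Omega(p)}$.*

**Proof.** **Part 1.** Let $s=\lceil\log n\rceil+2$, $k=4s$, and $\epsilon=(2k)^{-p}$. We must show that the gain is at most $2/\epsilon$. This is trivial if $k>n$, so assume $k\le n$.

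Consider the first moment at which no category has more than $k$ items left. Some category $D_i$ then has exactly $k$. Let $j$ be the last agent to pick from $D_i$. The moment, the category, and the agent depend only on the order of the CSAM. Let $X$ be the set of bundles that $j$ can still receive at that moment, so $|X|\le k^p$. Call a bundle good if its cost to $j$ is at most $\epsilon$.

By Lemma 4, the other agents' picks are uniformly random. If $j$ also picked uniformly at random, then $X$ would be independent of her costs. It would contain $s$ or more good bundles with probability at most $(\epsilon k^p)^s=2^{-ps}$. Her actual strategy multiplies the probability of any history, given her costs, by at most $n^p$. So this event has probability at most $n^p2^{-ps}\le1/4$.

If $X$ contains fewer than $s$ good bundles, they use fewer than $s$ items of $D_i$. The item left to $j$ is uniform over the $k$ remaining ones, so she receives a good bundle with probability at most $s/k=1/4$. Overall, her cost exceeds $\epsilon$ with probability at least $1/2$. The claim follows from (1).

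**Part 2.** Split the categories into a set $I$ of size $\lfloor p/2\rfloor$ and the remainder $J$. Call $w^2$ of the agents *choosers* and the others *helpers*. To each pair of a chooser and a category in $I$, attach $w-1$ helpers, using no helper twice. There are enough agents, because $w^2(1+|I|(w-1))\le pw^3\le n$.

Provisionally give agent $j$ item $j$ in every category of $I$, and proceed as follows.

1. The helpers take turns. Each takes one available item from every category in $J$.
2. The remaining items in $J$ are given to the choosers by a fixed rule.
3. In each category of $I$, each chooser keeps her item or swaps it with one of the helpers attached to her for that category. She makes the choices that give her the best bundle.

Each agent names at most $p$ items, so $C_0$ bits suffice.

A helper has at least $w^{2|J|}$ options in the first step, and each leaves her with at most two possible final bundles. She chooses as in Lemma 5. A chooser selects among $g=w^{|I|}$ bundles. In both cases the options are independent of the agent's own costs. Since $|J|\ge|I|$, Lemma 5 shows that for $t\ge1$, each agent's cost exceeds $t/g$ with probability at most $e^{-t}$. By a union bound, the expected maximum cost is at most
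$$\frac1g\Big(1+\ln n+\int_{1+\ln n}^\infty ne^{-t}\,dt\Big)\le\frac{2+\ln n}g.$$
Part 2 follows from (1). The last assertion holds because $w\ge n^{\delta/3}/2$ and $\lfloor p/2\rfloor\ge p/3$. ∎

## 6. Rank Efficiency of CSAMs under Complete Information

In this section the profile is arbitrary and known to all agents. Let $k_{j,i}$ be the number of items left in $D_i$ when agent $j$ picks from it. Mackin and Xia show that in the unique subgame-perfect equilibrium, agent $j$ has rank at most $n^p+1-\prod_ik_{j,i}$. They leave tightness open for $n>2$.

**Proposition 3.** *For every CSAM and any number of agents, there is a profile whose subgame-perfect equilibrium gives every agent $j$ rank exactly $n^p+1-\prod_ik_{j,i}$.*

**Proof.** Let $X_j=\{x\in\mathfrak D:x_i\le k_{j,i}\text{ for all }i\}$. Agent $j$ ranks all bundles outside $X_j$ above all bundles in $X_j$. Within each part she prefers a larger sum of coordinates, with ties broken arbitrarily. Since $X_j$ is closed under lowering coordinates, lowering one coordinate always makes a bundle worse.

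Let every agent always take the largest available item. A single deviation lowers the deviator's item in one category and does not affect play in any other category. By the one-deviation principle [4], these strategies are subgame perfect. Agent $j$ receives $(k_{j,1},\dots,k_{j,p})$. This is the best bundle of $X_j$, so its rank is $n^p+1-|X_j|$. ∎

## 7. Summary and Future Work

For private, independent, uniformly random rankings and a fixed number $n\ge3$ of agents, we determined the best expected rank attainable with $C\le2^{p/n^2}$ bits, up to a constant factor. A suitable CSAM attains the optimum for its communication cost in equilibrium. When agents far outnumber categories, CSAMs with neutral strategies are far from optimal.

Several questions remain. For two agents, Proposition 1 and Theorem 2 differ by a factor of order $\log p$. The set-disjointness protocol of Håstad and Wigderson [6] suggests that general protocols can save this factor. We do not know the trade-off for $C>2^{p/n^2}$, or its exact dependence on $n$. Our equilibrium strategies may inspect exponentially many bundles, so it would also be useful to understand computationally bounded agents, as well as correlated or compactly represented preferences.
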